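# An entropy law for the success rate of a sufficient global optimality condition in weakly coupled mixed integer quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sufficient global optimality condition based on diagonal quadratic underestimators recognizes some global minimizers and misses others. In this paper, the fraction that it recognizes is determined for weakly coupled quadratic objectives. Fix a positive definite Hessian and a point away from the bounds, and draw the linear term uniformly from those that make this point a global minimizer. Let $I-E$ be the Hessian in the $n$ integer variables, after the continuous variables are eliminated and the diagonal is scaled to one, and let $r_i=\sum_j e_{ij}^2$. If $\|E\|\log n\to0$, then the condition holds with probability $\exp(-(1+o(1))H(E))$, where
$$H(E)=\sum_{i<j}e_{ij}^2\log\frac1{e_{ij}^2+r_ir_j}.$$
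The hypothesis cannot be relaxed to $\|E\|\log n\le c$ for any $c>0$. For integer least squares with an $m\times n$ Gaussian matrix and $m\sim\gamma n^2\log n$, the probability tends to $e^{-1/\gamma}$. The same law gives the probability that the Shor relaxation of a weakly coupled binary quadratic program with a Gaussian linear term is exact.

**Keywords:** Global optimality conditions; Mixed integer quadratic programming; Semidefinite relaxation; Success rate

(2020 MSC 90C46, 90C11, 90C22, 60D05)

## 1 Introduction

Consider the quadratic program in continuous and integer variables
$$(\mathrm{MIQP})\quad\begin{cases}\min\ f(x)=\frac12x^TAx+a^Tx,\\ \text{s.t. } x_i\in[u_i,v_i],\ i\in M,\\ \phantom{\text{s.t. }} x_j\in\{p_j,p_j+1,\dots,q_j\},\ j\in N,\end{cases}$$
where $A$ is symmetric, $N=\{1,\dots,n\}$ with $n\ge2$, $M$ is the possibly empty set of remaining indices, $u_i<v_i$, and $p_j<q_j$ are integers.

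This model contains integer least squares and binary quadratic programming, and it arises in signal detection, positioning and combinatorial optimization. It is NP-hard. One therefore often finds a candidate heuristically and then tries to prove it optimal with a sufficient condition.

Beck and Teboulle [1] gave such a condition for binary variables. Jeyakumar, Rubinov and Wu [2] treated box constraints by diagonal quadratic underestimators, and Li, Wu and Quan [3] treated problem MIQP. Quan and Li [4] obtained a necessary condition [NC] and a sufficient condition [SC] for twice continuously differentiable objectives. Certificates of the same form underlie the semidefinite bounds of Buchheim and Wiegele [5] and Park and Boyd [6].

Cifuentes, Harris and Sturmfels [7] studied the set of objectives for which the Shor relaxation is exact. They described its pieces inside Voronoi cells and computed the degree of its boundary. Lindberg and Rodriguez [8] described this set for binary programs. Burer and Ye [9] proved exactness with high probability for a class of random quadratic programs, and Lu *et al*. [10] proved exactness for detection problems with small noise. To our knowledge, the asymptotic measure of the certified set has not been determined for a prescribed Hessian.

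The two conditions of Ref. [4] impose the same inequality on a diagonal matrix, placed once above and once below the Hessian. It is thus natural to compare the sets of linear terms that they accept, and to ask: *how often does [SC] recognize a global minimizer?*

In this paper, we answer this question for weakly coupled Hessians with an arbitrary pattern of signs, sizes and zeros. Section 2 expresses the success rate at an interior point as a volume. Section 3 proves the entropy law stated in the abstract and shows that its hypothesis is sharp. It also shows that, for Gaussian integer least squares with $n^2\ll m\ll n^2\log n$, almost every linear term accepted by [NC] makes the point a global minimizer, while [SC] recognizes almost none of them. Section 4 treats binary variables without assuming convexity. We give no asymptotic formula for strongly coupled Hessians, or for minimizers on the bounds outside the binary case.

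## 2 Success rate of the sufficient condition for MIQP

In this section, we define the success rate and prove two estimates for it. We begin with the notation. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\preceq$ for the semidefinite order, and $W=\operatorname{diag}(w)$. Logarithms are natural.

Let $\bar x$ be a feasible point with no coordinate at a bound, and let $g=a+A\bar x$. For $Q=\operatorname{diag}(\alpha)$, the inequality used in Ref. [4] reads
$$g_i=0,\ \alpha_i\ge0\quad(i\in M),\qquad 2|g_j|\le\alpha_j\quad(j\in N).$$
Condition [SC] asks for it with some $Q\preceq A$, and [NC] asks for it with every $Q\succeq A$. Since [SC] forces $A\succeq0$ at such a point, we assume $A\succ0$ in Sections 2 and 3. Let
$$B=A_{NN}-A_{NM}A_{MM}^{-1}A_{MN},\qquad E=I-\operatorname{diag}(b_{jj})^{-1/2}B\operatorname{diag}(b_{jj})^{-1/2}.$$
We call $\bar x$ *interior* if, in addition, it stays feasible when any one $\bar x_j$, $j\in N$, is changed by $\pm1$ and $\bar x_M$ is changed by $\mp A_{MM}^{-1}A_{Mj}$. This is automatic when $M=\varnothing$.

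Fix an interior point. Optimality forces $g_M=0$, so we parametrize the linear terms by $g\in\mathbf R^n$. Let $\mathcal G$ be the set of $g$ for which $\bar x$ is a global minimizer, and $\mathcal G_S$ the set for which [SC] holds. Let $\mathcal G_N=\{g:2|g_j|\le b_{jj},\ j\in N\}$, which is [NC] for the reduced Hessian $B$. The *success rate* is
$$P=\operatorname{vol}\mathcal G_S/\operatorname{vol}\mathcal G.$$

For any symmetric $E\prec I$ with zero diagonal and columns $E_i$, define
$$K=\{w\in(0,1)^n:W\succ E\},\qquad \Phi(E)=-\log\operatorname{vol}K,$$
$$s_i(w)=\max\{2h^TE_i-h^T(W-E)h:\ h_i=0\},\qquad w\in K.\tag{1}$$
The number $s_i\ge0$ does not depend on $w_i$. By Schur complements, the line through $w$ in direction $i$ meets $K$ in the interval $s_i<w_i<1$. Moreover, $G(w)=(W-E)^{-1}$ satisfies
$$G_{ii}=\frac1{w_i-s_i},\qquad G=G'+\frac{vv^T}{w_i-s_i},\tag{2}$$
where $G'$ and $v$ do not depend on $w_i$.

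**Theorem 2.1** (Volumes of the optimality conditions) Let $A\succ0$ and let $\bar x$ be interior. Then $\mathcal G_S\subset\mathcal G\subset\mathcal G_N$, and
$$\frac{\operatorname{vol}\mathcal G_S}{\operatorname{vol}\mathcal G_N}=e^{-\Phi(E)},\qquad \det(I-E)\le\frac{\operatorname{vol}\mathcal G}{\operatorname{vol}\mathcal G_N}\le1.$$
In particular, if $\|E\|\le\frac12$, then
$$\Phi(E)-\|E\|_F^2\le\log(1/P)\le\Phi(E).\tag{3}$$

**Proof** We have $f(\bar x+z)-f(\bar x)\ge g^Tz_N+\frac12z_N^TBz_N$, with equality when $z_M=-A_{MM}^{-1}A_{MN}z_N$. Taking for $z_N$ the signed unit vectors gives $\mathcal G\subset\mathcal G_N$. Also, $\mathcal G$ contains
$$\mathcal V=\{g:\ g^Tz+\tfrac12z^TBz\ge0\ \text{ for all } z\in\mathbf Z^n\}.$$
The set $-B^{-1}\mathcal V$ is the Voronoi cell of $\mathbf Z^n$ in the norm defined by $B$. It has volume one, so $\operatorname{vol}\mathcal V=\det B$.

Condition [SC] is equivalent to $2\operatorname{diag}|g|\preceq B$. This implies $g\in\mathcal V$, because $z_j^2\ge|z_j|$ for integers. With $w_j=1-2|g_j|/b_{jj}$, it becomes $W\succeq E$. Since $\operatorname{vol}\mathcal G_N=\prod_jb_{jj}$, the volume formulas follow. Finally, (3) follows from $\operatorname{tr}E=0$ and $-\log(1-t)\le t+t^2$ for $|t|\le\frac12$. ∎

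***Remark* 1** Let $M=\varnothing$, and let $f$ be twice continuously differentiable with $\nabla^2f(x^0)\succ0$ at some point $x^0$ of the box. The conditions of Ref. [4] compare $Q$ with the Hessian on the whole box. Hence, at an interior point, [SC] holds for at most a fraction $e^{-\Phi(E)}$ of the linear perturbations of $f$ that satisfy [NC], where $E$ is formed from $\nabla^2f(x^0)$. Lower bounds for $\Phi$ therefore also limit the nonlinear condition.

The next lemma controls a resolvent through successive rank-one updates, in the spirit of the barrier method of Ref. [11].

**Lemma 2.2** For every $z\in K$,
$$\Phi(E)\le-\sum_i\log(1-s_i(z))-\sum_i\log\big(1-\exp(1-1/z_i)\big).$$

**Proof** Put $\eta_i=\exp(1-1/z_i)$, and let the $\xi_i$ be independent and uniform on $(\eta_i,1)$. The inequality $t/(1-e^{-t})\le1+t$, with $t=1/z_i-1$, gives $\mathbb E[1/\xi_i]\le1/z_i$.

Let $w^0=z$. Obtain $w^i\in K$ from $w^{i-1}$ by replacing its $i$th coordinate with $\sigma_i+(1-\sigma_i)\xi_i$, where $\sigma_i=s_i(w^{i-1})$. Given $w^{i-1}$,
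$$\mathbb E\frac1{w^i_i-\sigma_i}\le\frac1{z_i(1-\sigma_i)}\le\frac1{z_i-\sigma_i}.$$
By (2) and induction, $\mathbb EG(w^i)\preceq G(z)$ for all $i$.

Now $1-\sigma_i=1-z_i+1/G_{ii}(w^{i-1})$, and $t\mapsto\log(1-z_i+1/t)$ is convex and decreasing. Hence $\mathbb E\log(1-\sigma_i)\ge\log(1-s_i(z))$.

The vector $w^n$ has density $\prod_i[(1-\sigma_i)(1-\eta_i)]^{-1}$ on a subset of $K$. Therefore $\operatorname{vol}K\ge\mathbb E\prod_i(1-\sigma_i)(1-\eta_i)$, and Jensen's inequality completes the proof. ∎

For $w$ uniform on $K$, put $\delta_i=\mathbb E[s_i/(1-s_i)]$.

**Lemma 2.3** The function $\Phi$ is convex and differentiable. If $2E\prec I$, then
$$\sum_i\delta_i\le\Phi(2E).\tag{4}$$
Regard $e_{ij}=e_{ji}$ as one variable. If $|e_{ij}|\le\kappa$, $0<\kappa\le1$ and $l=2+\log(1/\kappa^2)$, then
$$\Big|\frac{\partial\Phi}{\partial e_{ij}}\Big|\le2l\Big[\kappa(1+4\delta_i+4\delta_j)+2\sqrt{\delta_i\delta_j}\Big].\tag{5}$$

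**Proof** For $C\succ0$, let $V(C)=\operatorname{vol}\{d>0:\operatorname{diag}(d)\prec C\}$, so that $V(I-E)=e^{-\Phi(E)}$. The function $V$ is homogeneous of degree $n$. It is log-concave by Prékopa's theorem that marginals of log-concave functions are log-concave [12].

Fix the coordinates $d_k$, $k\ne i,j$, so that the block of $C-\operatorname{diag}(d)$ outside $\{i,j\}$ is positive definite. Let $\left(\begin{smallmatrix}\alpha&c\\c&\beta\end{smallmatrix}\right)$ be the Schur complement of this block at $d_i=d_j=0$. The section in the $(d_i,d_j)$ plane is empty unless this matrix is positive definite. In that case its area is
$$\omega=\alpha\beta\chi-c^2\lambda,\qquad\text{where }\lambda=\log\frac{\alpha\beta}{c^2},\quad\chi=1-e^{-\lambda},$$
with the limiting values at $c=0$. We have $\partial_\alpha\omega=\beta\chi$, $\partial_\beta\omega=\alpha\chi$ and $\partial_c\omega=-2c\lambda$.

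These derivatives are bounded. They exist unless the Schur complement is singular and semidefinite, which happens only on the boundary of a convex set of $(d_k)$. So we may differentiate $V=\int\omega$ under the integral over $(d_k)$. The concave function $\log V$ has all partial derivatives, and hence is differentiable.

Now let $C=I-E$. The derivative $\partial V/\partial C_{ii}=\int\beta\chi$ is the volume of the projection of $K$ in direction $i$, which equals $V\,\mathbb E[1/(1-s_i)]=(1+\delta_i)V$. By homogeneity, the derivative of $\log V$ in the direction $C-I=-E$ is $-\sum_i\delta_i$. Concavity gives $\Phi(2E)\ge\Phi(E)+\sum_i\delta_i$, which proves (4).

To prove (5), put
$$D_i=\beta\chi-\omega=(1-\alpha)\beta\chi+c^2\lambda,\qquad D_j=\alpha\chi-\omega=(1-\beta)\alpha\chi+c^2\lambda.$$
Then $\int D_i=\delta_iV$ and $\int D_j=\delta_jV$. By the Cauchy–Schwarz inequality, it suffices to show
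$$|c|\lambda\le l\Big[\kappa(\omega+4D_i+4D_j)+2\sqrt{D_iD_j}\Big].\tag{6}$$
The Schur complement is obtained from $\left(\begin{smallmatrix}1&-e_{ij}\\-e_{ij}&1\end{smallmatrix}\right)$ by subtracting a positive semidefinite matrix. Thus $\alpha,\beta\le1$ and $|c|\le\kappa+b$, where $b^2=(1-\alpha)(1-\beta)$. We may assume $c>0$ and $\alpha\le\beta$.

Case 1. If $\beta<\frac12$, then
$$c\lambda=\sqrt{\alpha\beta}\,\lambda e^{-\lambda/2}\le\sqrt{\alpha\beta}\,\chi\le2\sqrt{D_iD_j}.$$

Case 2. Let $\beta\ge\frac12$. From $\lambda\le(1+\lambda)\chi$ and $\lambda\le\log(1/c^2)$ we get $c\lambda\le l\max(\kappa,c)\chi$. Since $1-\alpha\beta\le4(1-\alpha)\beta$,
$$\chi=\omega+(1-\alpha\beta)\chi+c^2\lambda\le\omega+4D_i.$$
Furthermore,
$$(c-\kappa)_+^2\le\min(b^2,c^2)\le\alpha b^2+(1-\alpha)c^2=(1-\alpha)[(1-\beta)\alpha+c^2].$$
Multiplying by $\chi^2$ and using $\chi\le\lambda$ gives $(c-\kappa)_+^2\chi^2\le2D_iD_j$. These estimates yield (6). ∎

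**Example 2.4** Consider minimizing $x_1^2+x_1x_2+x_2^2+a^Tx$ over $\{-1,0,1\}^2$, with $\bar x=0$. The set $\mathcal G_N$ is a square of area $4$, and $\mathcal G$ is a hexagon of area $3$. By the formula for $\omega$, the area of $\mathcal G_S$ is $3-\log4$. Hence $P\approx0.54$.

## 3 Entropy law for MIQP

In this section, we determine the success rate asymptotically. Let $r_i=\sum_je_{ij}^2$ and
$$H(E)=\sum_{i<j}e_{ij}^2\log\frac1{e_{ij}^2+r_ir_j}.$$
Terms with a zero coefficient are omitted throughout. We consider sequences of nonzero matrices $E$, of arbitrary orders $n$, that satisfy the weak coupling condition
$$[\mathrm{WC}]\qquad\|E\|\log\big(2+n/\|E\|_F^2\big)\to0.$$
Since $\|E\|_F\ge\|E\|$, this holds whenever $\|E\|\log n\to0$.

**Theorem 3.1** (Entropy law) Under [WC], $\Phi(E)=(1+o(1))H(E)$. For problems MIQP with $A\succ0$ whose matrices $E$ satisfy [WC], we have
$$\log(1/P)=(1+o(1))H(E),$$
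uniformly over the bounds and the interior point $\bar x$.

**Proof** Put
$$\epsilon=\|E\|,\quad R=\sum_ir_i,\quad\rho_i=r_i+R/n,\quad\ell_i=\log(1/\rho_i),\quad L=\operatorname{diag}(\ell_i),\quad S=\sum_ir_i\ell_i.$$
We have $r_i\le\epsilon^2$ and $R/n\le\rho_i\le2\epsilon^2$. So [WC] gives $\ell_{\min}\to\infty$ and $\epsilon\ell_{\max}\to0$. In particular,
$$R=o(S),\qquad\sum_ir_i\log\ell_i=o(S).\tag{7}$$
Since $e_{ij}^2+r_ir_j\le2\sqrt{\rho_i\rho_j}$, we have $H(E)\ge S/2-R$. By (3), it suffices to prove $\Phi(E)=H(E)+o(S)$.

*Step 1. A first upper bound.* Let $X$ be symmetric with zero diagonal and $\|L^{1/2}XL^{1/2}\|=o(1)$. Apply Lemma 2.2 to $X$ with $z_i=1/\ell_i$. Since $L^{-1}-X\succeq(1-o(1))L^{-1}$, formula (1) gives $s_i(z)\le(1+o(1))\sum_jx_{ij}^2\ell_j$. Also $s_i(z)<z_i=o(1)$ and $\exp(1-1/z_i)=O(\rho_i)$. Hence
$$\Phi(X)\le(1+o(1))\sum_{i,j}x_{ij}^2\ell_j+O(R).\tag{8}$$

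*Step 2. The sharp upper bound.* Call a pair $\{i,j\}$ *heavy* if $e_{ij}^2>\rho_i\rho_j\ell_i^2\ell_j^2$, and *light* otherwise. Write $E=E'+E''$, where $E'$ contains the heavy entries.

The matrix $T$ with entries $t_{ij}=e_{ij}^2/\sqrt{\rho_i\rho_j}$ satisfies $\sum_jt_{ij}\sqrt{\rho_j}\le\sqrt{\rho_i}$. By Schur's test and the definition of a heavy pair,
$$\|T\|\le1,\qquad\ell_i\ell_j|e'_{ij}|\le t_{ij}.\tag{9}$$
Thus $\|L^{1/2}E'L^{1/2}\|\le1/\ell_{\min}$. So (8) applies to $E(t)=E''+tE'$ and to $2E(t)$, uniformly in $t\in[0,1]$. By (4), the numbers $\delta_i$ belonging to $E(t)$ satisfy
$$\sum_i\delta_i=O(S).\tag{10}$$

For each heavy pair, apply (5) to $E(t)$ with $\kappa=t|e_{ij}|$. The corresponding value of $l$ satisfies
$$l_{ij}(t)=2+\log\frac1{t^2e_{ij}^2}\le(\ell_i+\ell_j)\Big(2+\log\frac1t\Big).$$
By (9) and (10),
$$\sum_{\rm heavy}e_{ij}^2(\ell_i+\ell_j)(\delta_i+\delta_j)\le2\epsilon^2\ell_{\max}\sum_i\delta_i=o(S),$$
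$$\sum_{\rm heavy}|e_{ij}|(\ell_i+\ell_j)\sqrt{\delta_i\delta_j}\le\frac2{\ell_{\min}}\sum_{i<j}t_{ij}\sqrt{\delta_i\delta_j}=o(S).$$
Consequently,
$$\frac{d}{dt}\Phi(E(t))\le\sum_{\rm heavy}2t\,e_{ij}^2l_{ij}(t)+\Big(2+\log\frac1t\Big)o(S).$$
Integrating over $(0,1)$ and using (8) for $E''$, we get
$$\Phi(E)\le\sum_{\rm light}e_{ij}^2\log\frac1{\rho_i\rho_j}+\sum_{\rm heavy}e_{ij}^2\log\frac1{e_{ij}^2}+o(S).$$
The quantity $e_{ij}^2+r_ir_j$ is at most $2e_{ij}^2$ for a heavy pair, and at most $2\rho_i\rho_j\ell_i^2\ell_j^2$ for a light pair. Hence (7) gives $\Phi(E)\le H(E)+o(S)$.

*Step 3. A lower estimate for $s_i$.* From now on, $K$ and $\delta_i$ belong to $E$. Let $w^0$ be uniform on $K$, and let $y_1,\dots,y_n$ be uniform on $(0,1)$, all independent. Obtain $w^j$ from $w^{j-1}$ by replacing its $j$th coordinate with $\sigma_j+(1-\sigma_j)y_j$, where $\sigma_j=s_j(w^{j-1})$. Each step preserves the uniform distribution. Thus $w=w^n$ is uniform on $K$, and
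$$y_j\le w_j\le y_j+\sigma_j,\qquad\mathbb E\sigma_j\le\delta_j,$$
with $\sigma_j$ independent of $y_j$.

Put $\theta_j=\rho_j\ell_j^2+\delta_j$ and $\xi_j=1/(y_j+\theta_j)$. The $\xi_j$ are independent, and eventually
$$\log(1/\theta_j)\le\mathbb E\xi_j\le\ell_j,\qquad\mathbb E\xi_j^2\le1/\theta_j,\qquad\mathbb E[\sigma_j\xi_j^2]\le1.\tag{11}$$
Fix $i$ and take $h_j=e_{ij}\xi_j$ in (1). Since $y_j\xi_j\le1$,
$$s_i(w)\ge\sum_je_{ij}^2(\xi_j-\sigma_j\xi_j^2)+\Gamma_i,\qquad\Gamma_i=h^TEh.\tag{12}$$

Write $h=\bar h+\tilde h$ with $\bar h=\mathbb Eh$. Then $\mathbb E|\tilde h_j|\le2|\bar h_j|\le2|e_{ij}|\ell_j$, so
$$|\bar h^TE\bar h|+2\,\mathbb E|\tilde h^TE\bar h|\le5\epsilon\|\bar h\|^2\le5\epsilon\ell_{\max}\sum_je_{ij}^2\ell_j.$$
For the remaining term we treat heavy and light pairs separately. Since the diagonals vanish, independence, (9) and (11) give
$$\mathbb E|\tilde h^TE'\tilde h|\le4\sum_{j,k}t_{jk}|e_{ij}||e_{ik}|\le4r_i,$$
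$$\mathbb E(\tilde h^TE''\tilde h)^2\le2\sum_{j,k}e_{ij}^2e_{ik}^2\frac{(e''_{jk})^2}{\theta_j\theta_k}\le2r_i^2.$$
Summing over $i$, we obtain
$$\sum_i\mathbb E|\Gamma_i|\le5\epsilon\ell_{\max}S+6R=o(S).\tag{13}$$

*Step 4. Thresholds that depend only on earlier coordinates.* Define
$$Y_i=\sum_{j>i}\frac{e_{ij}^2}{y_j+\theta_j+e_{ij}^2/r_i},\qquad X_i=\sum_{j<i}\frac{e_{ij}^2}{w_j+\theta_j}+\mathbb EY_i.$$
Thus $X_i$ is a function of $w_1,\dots,w_{i-1}$. We have $\operatorname{Var}Y_i\le\sum_je_{ij}^2r_i=r_i^2$. By (12),
$$X_i-s_i(w)\le\mathbb EY_i-Y_i+\sum_je_{ij}^2\sigma_j\xi_j^2+|\Gamma_i|.$$
Together with (11) and (13), this gives
$$\sum_i\mathbb E(X_i-s_i(w))_+=o(S).\tag{14}$$

Next, $1/(w_j+\theta_j)\ge\xi_j-\sigma_j\xi_j^2$. So the pair $i<j$ contributes to $\sum_k\mathbb EX_k$ at least
$$e_{ij}^2\Big[\log\frac1{\theta_i}-1+\log\frac1{\theta_j+e_{ij}^2/r_i}\Big]\ge e_{ij}^2\Big[\log\frac1{e_{ij}^2+r_ir_j}-\log\frac{\theta_i\theta_j}{r_ir_j}-1\Big],$$
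where we used $\theta_j\ge r_j$. Since $\theta_i\le\ell_i^2(\rho_i+\delta_i)$, Jensen's inequality, (7) and (10) give
$$\sum_ir_i\log\frac{\theta_i}{r_i}\le2\sum_ir_i\log\ell_i+R\log\Big(2+\frac1R\sum_i\delta_i\Big)=o(S).$$
Hence $\sum_i\mathbb EX_i\ge H(E)-o(S)$.

Let $\hat X_i=\min(X_i,\frac12)$, so that $X_i-\hat X_i\le X_i^2$. We have $0\le X_i\le\sum_{j<i}e_{ij}^2\xi_j+\mathbb EY_i$. The right side has mean at most $r_i\ell_{\max}$ and variance at most $\sum_je_{ij}^4/\theta_j\le r_i$. Thus eventually $\mathbb EX_i^2\le2r_i$, and
$$\sum_i\mathbb E\hat X_i\ge H(E)-o(S).\tag{15}$$

*Step 5. The lower bound.* Fix $k>0$, and define on the whole cube $(0,1)^n$
$$\Xi(w)=\sum_i\Big[(1-e^{-k})\hat X_i-k\,\mathbf 1\{w_i<\hat X_i\}\Big].$$
For $0\le x\le1$,
$$\int_0^1e^{-k\mathbf 1\{t<x\}}dt=1-(1-e^{-k})x\le\exp(-(1-e^{-k})x).$$
Integrating in the order $w_n,\dots,w_1$ shows that $\int e^{\Xi}\le1$. Restricting the integral to $K$ and using Jensen's inequality, we get $\Phi(E)\ge\mathbb E\,\Xi(w)$ for $w$ uniform on $K$.

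Given its other coordinates, $w_i$ is uniform on $(s_i,1)$. Therefore
$$\Pr(w_i<\hat X_i)=\mathbb E\frac{(\hat X_i-s_i)_+}{1-s_i}\le2\,\mathbb E(X_i-s_i)_+.$$
By (14) and (15), $\Phi(E)\ge(1-e^{-k})H(E)-o(S)$. Since $k$ is arbitrary, the proof is complete. ∎

***Remark* 2** The term $e_{ij}^2$ inside the logarithm is what a single $2\times2$ minor produces. The term $r_ir_j$ is a collective effect, which takes over in dense matrices. An eigenvalue test of the kind used in Ref. [1] gives only $\Phi(E)\le-n\log(1-\|E\|)$. In Corollary 3.3, that bound would give $P\to1$ only for $m\gg n^3$.

We now show that the limit $0$ in [WC] cannot be replaced by a small constant.

**Example 3.2** Let $n\to\infty$, and let $e_{ij}=\theta/n$ for all $i\ne j$, where $\theta=c/\log n$ and $c>0$. Both $\|E\|\log n$ and the expression in [WC] tend to $c$. Also $H(E)\sim c\theta\to0$ and $\|E\|_F^2=O(\theta^2)$.

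Here $W\succ E$ is equivalent to $\sum_i\zeta_i<1$, where $\zeta_i=\theta/(nw_i+\theta)$. For independent uniform $w_i$, this sum has mean $\theta\log(1+n/\theta)\to c$ and variance at most $\theta$. So $P\to1$ if $c<1$, while $P\to0$ if $c>1$.

The law fails even for small $c$. For $0<c'<c<1$, consider the $n$ events
$$\Big\{\zeta_i>1-c',\ \sum_{j\ne i}\zeta_j>c'\Big\}.$$
Each excludes $W\succ E$ and has probability $(1+o(1))\frac\theta n\frac{c'}{1-c'}$. Their pairwise intersections have total probability $O(\theta^2)$. By Bonferroni's inequality and (3),
$$\liminf\frac{\log(1/P)}{H(E)}\ge\frac1{1-c}>1.$$

Theorem 3.1 gives the following result for integer least squares.

**Corollary 3.3** Let $M=\varnothing$ and $A=Z^TZ$, where $Z$ is an $m\times n$ matrix of independent standard normal entries. Let $n\to\infty$ and $m/n\to\infty$. Then, at any interior point and in probability,
$$\log\frac1P=(1+o(1))\frac{n^2}{2m}\log\frac{m^2}{m+n^2},\qquad\log\frac{\operatorname{vol}\mathcal G_N}{\operatorname{vol}\mathcal G}\le(1+o(1))\frac{n^2}m.$$
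In particular, if $m/(n^2\log n)\to\gamma\in[0,\infty]$, then $P\to e^{-1/\gamma}$ in probability.

**Proof** The numbers $-e_{ij}$ are inner products of independent uniform unit vectors. They are pairwise independent, with $\mathbb E[me_{ij}^2]=1$ and $\mathbb E[(me_{ij}^2)^2]\le3$. Hence $R=(1+o(1))n^2/m$ in probability.

With probability at least $1-2e^{-t^2/2}$, the singular values of $Z$ lie within $\sqrt n+t$ of $\sqrt m$ [13]. So $\|E\|=O(\sqrt{n/m})$ with probability tending to one, and [WC] holds in probability.

Put $\rho=(n-1)/m$. The ratio $(e_{ij}^2+r_ir_j)/(1/m+\rho^2)$ lies between $me_{ij}^2$ and $r_ir_j/\rho^2$. Therefore
$$\Big|H(E)-\frac R2\log\frac1{1/m+\rho^2}\Big|\le\sum_{i<j}e_{ij}^2|\log(me_{ij}^2)|+\sum_ir_i|\log(r_i/\rho)|.$$
Since $t|\log t|\le1+t^2$ and $\mathbb E(r_i/\rho)^2\le3$, the right side has expectation $O(n^2/m)$. The logarithm on the left tends to infinity, so this error is negligible. Theorems 3.1 and 2.1 now give the assertions. ∎

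## 4 Entropy law for binary quadratic programs

In this section, we consider a case in which every coordinate is at a bound:
$$(\mathrm{BQP})\qquad\min\ \tfrac12x^TAx+a^Tx\quad\text{s.t. }x\in\{-1,1\}^n.$$
Here $A$ is any symmetric matrix, and we may take its diagonal to be zero. After the affine change to $0$–$1$ variables, [SC] at $x$ is equivalent to
$$A+W\succeq0,\qquad w_j=-x_j(a+Ax)_j.$$
By semidefinite duality, this holds at some feasible point exactly when the Shor relaxation has the same optimal value as problem BQP (compare Refs. [7, 8]). Let $P_b$ be the probability of this event when $a$ is a standard normal vector.

**Theorem 4.1** (Binary variables) If $E=-\sqrt{2/\pi}\,A$ satisfies [WC], then
$$\log(1/P_b)=(1+o(1))H(E).$$

**Proof** We keep the notation $\epsilon,R,S$ of Section 3. Multiply the objective by $\sqrt{2/\pi}$. Its Hessian becomes $-E$, and each $a_j$ has density $\frac12\exp(-\pi t^2/4)$.

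The minimizer is almost surely unique, so the events that [SC] holds at different points are almost surely disjoint. Substituting $a=(E-W)x$ in each of them gives
$$P_b=\mathbb E\big[\mathbf 1\{W\succ E\}e^U\big],\qquad U=\frac\pi2x^TWEx-\frac\pi4\|Ex\|^2.$$
Here $x$ is uniform on $\{-1,1\}^n$, the $w_j$ have density $\exp(-\pi t^2/4)$ on $t>0$, and all these variables are independent. Put $P_0=\Pr(W\succ E)$. Jensen's inequality in $x$ gives $P_b\ge P_0\exp(-\pi R/4)$.

For the converse, fix $q>1$. Gaussian concentration gives $\mathbb Ee^{tw_j}\le\exp(2t/\pi+t^2/\pi)$, whence
$$\mathbb Ee^{qU}\le\mathbb E\exp\big(x^T(qE+q^2E^2)x\big)=e^{O(R)}.$$
The last step is the Hanson–Wright inequality in its exponential form [14]: there are absolute constants $c,C>0$ such that $\mathbb E\exp(x^TXx)\le\exp(\operatorname{tr}X+C\|X\|_F^2)$ whenever $\|X\|\le c$. Hölder's inequality yields $P_b\le P_0^{1-1/q}e^{O(R)}$. Since $q$ is arbitrary, it remains to prove $\log(1/P_0)\sim H(E)$.

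For symmetric $X$, let $\Psi(X)=-\log\Pr(\operatorname{diag}(y)\succ X)$, where the $y_j$ are independent standard exponential variables. This function is convex by Prékopa's theorem. If $X$ has zero diagonal and $D\succeq0$ is diagonal, then $\Psi(X+D)=\Psi(X)+\operatorname{tr}D$.

Each $w_j$ has density at most one and hazard rate at least one. It is therefore stochastically larger than a uniform variable on $(0,1)$ and smaller than $y_j$. Hence
$$\Psi(E)\le\log(1/P_0)\le\Phi(E).\tag{16}$$

Fix $\eta\in(0,1)$, and put $E_\eta=(1-\eta)E$ and $F=E_\eta^2(I-E_\eta)^{-1}\succeq0$. If $\operatorname{diag}(y)\succ E_\eta+F=(I-E_\eta)^{-1}-I$, then inversion gives $\operatorname{diag}(y_j/(1+y_j))\succ E_\eta$. The variables $1-e^{-y_j}$ are uniform and are at least $y_j/(1+y_j)$. So $\Phi(E_\eta)\le\Psi(E_\eta+F)$.

Let $F^\circ$ be the off-diagonal part of $F$. By convexity and $\Psi\le\Phi$,
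$$\Phi(E_\eta)\le(1-\eta)\Psi(E)+\eta\Psi(F/\eta)\le(1-\eta)\Psi(E)+\operatorname{tr}F+\eta\,\Phi(F^\circ/\eta).$$
We have $\operatorname{tr}F=O(R)$ and $\|F^\circ\|=O(\epsilon^2)$, and the $j$th column of $F^\circ$ has squared norm $O(\epsilon^2r_j)$. By (8), the last two terms are $o(S)$.

Theorem 3.1 and $H(E_\eta)\ge(1-\eta)^2H(E)$ now give $\Psi(E)\ge(1-\eta)H(E)-o(S)$. Since $\eta$ is arbitrary, (16) and Theorem 3.1 complete the proof. ∎

**Example 4.2** Let $A$ have entries $\pm\sigma$ on the edges of a $d$-regular graph and zeros elsewhere. Suppose that $\|A\|\log(2+1/(d\sigma^2))\to0$; for bounded $d$ this only requires $\sigma\to0$. Theorem 4.1 gives
$$\log\frac1{P_b}\sim\frac{nd\sigma^2}\pi\log\frac1{\sigma^2+d^2\sigma^4}.$$
Within this range, the leading term does not depend on the signs or on the structure of the graph. For the complete graph with $\|A\|=O(\sigma\sqrt n)$ and $\sigma^2=\gamma/(n^2\log n)$, the Shor relaxation is exact with probability tending to $e^{-2\gamma/\pi}$.
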